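# Deep Neural Collapse with Biases Is Provably Collapse onto a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep unconstrained features model (DUFM) is the standard framework for studying neural collapse beyond the last layer. With ReLU activations, its global optimum is known for two classes. For many classes, deep neural collapse is known to be suboptimal, but the optimum has not been identified. We identify it for the DUFM with unpenalized biases, under both the squared and the cross-entropy loss, when the weight decay is small enough for the data to be fitted. Within-class variability vanishes exactly in every layer. If the number of classes $K$ grows and the depth is at least $(\log K)^2$, then up to the last ReLU the class means of every global minimizer lie asymptotically on a line, where they follow the parabolic (Epanechnikov) density. The product of the layer norms is asymptotic to an explicit multiple of $K^{5/2}$, and we also identify the directions of the classifier's columns. Depth of order $\log K$ is necessary. For every fixed $K$, the collapse onto a line is exact in all but a bounded number of final layers.

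## 1 Introduction

Papyan, Han and Donoho [13] observed that the last layer of a well-trained classifier has a rigid geometry, which they named neural collapse (NC). The features of each class merge into one point, and these points form a regular simplex. The usual explanation is the unconstrained features model [3, 10]. There the last-layer features are free variables, and the simplex is the global optimum.

Similar behavior has been measured in earlier layers [14]. To explain it, Súkeník, Mondelli and Lampert [16] introduced the deep unconstrained features model (DUFM), in which the free features are followed by $L$ layers separated by ReLUs. They proved that deep neural collapse (DNC) is optimal for two classes, the squared loss and no biases. They asked what happens with more classes, with biases and with the cross-entropy loss. They later showed that DNC is not optimal for many classes, by constructing a better solution of rank $\Theta(\sqrt K)$ [17]. This leaves the basic question open: *what is the optimal geometry of a deep non-linear classifier with many classes?*

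We answer this question for deep networks with unpenalized biases, under both losses. The simplex is replaced by a line. Once $L\ge(\log K)^2$, every global minimizer that fits the data has the following form as $K\to\infty$ (Theorem 3). It places the class means on a line, with density
$$p_*(s)=\frac{3}{4\sqrt5}\Big(1-\frac{s^2}{5}\Big)_+ ,$$
carries this configuration unchanged to the last ReLU, and decodes it there with a linear spline. The density is the same for both losses and does not depend on the widths or the weight decay.

We complement this with an exact result (Theorem 4). For every $K$, all but a bounded number of final layers have rank exactly one. We also show that the depth in Theorem 3 cannot be lowered below order $\log K$ (Proposition 5).

## 2 Related work

For one layer, the optimality of NC is known under both losses [21, 22]. Two layers are treated in [20] under an extra assumption, and deep linear models in [1, 4]. For the deep linear max-margin problem, Garrod, Keating and Thrampoulidis [5] obtain the regular $K$-gon as $L\to\infty$, among positive semidefinite logit matrices with collapsed, equal-norm features. For the multi-class ReLU model without biases, [17] proves variability collapse in the last layer, and an approximate version in earlier layers for a smoothed activation. It does not determine the optimal value or the optimal class means. Residual networks with layer normalization behave differently: there, NC is asymptotically optimal [18].

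Closest to our results is work on the low-rank bias of depth. Timor, Vardi and Shamir [19] show that the ratio of spectral to Frobenius norm tends to one on average over the layers. Jacot [7, 8] observes that any finite data set can be fitted through a line, and deduces that very deep minimizers have approximately rank one, with errors decaying as a power of $L$. He also shows that rank-one fits are too costly below a depth logarithmic in the number of data points. We borrow the comparison with a line from [7]. These results do not give exact rank one at finite depth. They also do not give the optimal norm or the positions of the classes. For those, one must control neighboring classes, whose relative distance is of order $1/K$, far below such error bounds at polylogarithmic depth.

Three further tools come from elsewhere. The cost of a shallow univariate ReLU network is governed by the variation of its slope [15], and depth does little to increase this variation [11, 12]. We use a discrete form of this fact, derived from Kato's inequality [9]. The extremal property of $p_*$ is due to Hodges and Lehmann [6]; see also [2]. Finally, the invariant-cone argument in Lemma 11 is a standard device from hyperbolic dynamics.

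## 3 Preliminaries

**Notation.** There are $K\ge2$ classes with $n$ samples each, $N=Kn$, and $L\ge2$ layers. The widths $d_1,\dots,d_L$ are arbitrary positive integers with $d_L\ge K$. Given features $H_1\in\mathbb R^{d_1\times N}$ and the ReLU $\sigma$, put
$$H_2=W_1H_1+b_1\mathbf 1^T,\qquad H_{l+1}=W_l\sigma(H_l)+b_l\mathbf 1^T\quad(2\le l\le L).$$
The output is $F=H_{L+1}\in\mathbb R^{K\times N}$. The matrix of class means of $H_l$ is $\bar H_l$. We write $M^\circ$ for a matrix $M$ with its mean column subtracted, and $x^\circ$ for a vector $x$ with its mean entry subtracted. The letter $C$ denotes absolute constants.

**Deep neural collapse.** In the presence of biases, the relevant object is the centered matrix of class means.

**Definition 1.** Layer $l$ exhibits *DNC1* if the columns of $H_l$ within each class coincide. It exhibits *DNC2* if $(\bar H_l^\circ)^T\bar H_l^\circ\propto I_K-\mathbf 1\mathbf 1^T/K$. It is *collapsed onto a line* if it exhibits DNC1 and $\bar H_l^\circ$ has rank one.

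**Deep unconstrained features model.** Let $\mathcal L=\mathcal L(F)$ be the average loss over the samples. A sample of class $i$ with output $f$ has loss $\frac12\|f-e_i\|^2$ (MSE) or $\log\sum_j e^{f_j-f_i}$ (CE).

**Definition 2.** The *$L$-DUFM with biases* is the problem
$$\min_{H_1,\,(W_l,b_l)_{l\le L}}\ \mathcal L(F)+\sum_{l=1}^L\frac{\lambda_{W_l}}2\|W_l\|_F^2+\frac{\lambda_{H_1}}2\|H_1\|_F^2, \tag{1}$$
with positive regularization parameters. A solution is *fitting* if $\mathcal L\le 1/(8K)$.

Two quantities summarize the norms and the regularization:
$$P=\|\bar H_1\|_F\prod_{l=1}^L\|W_l\|_F,\qquad \Lambda=\frac{L+1}2\Big(n\lambda_{H_1}\prod_{l=1}^L\lambda_{W_l}\Big)^{1/(L+1)}.$$
By (5) below, with $\alpha=1$ for MSE and $\alpha=\log(16K^2)$ for CE, every global minimizer is fitting whenever
$$\Lambda\,\big(K^{5/2}\log(16K^2)\big)^{2/(L+1)}\le\frac1{16K}.$$
For $L\ge(\log K)^2$ this asks that $\Lambda K$ be below a constant. That is the natural range, since the interpolating simplex solution already pays a penalty of $\Lambda(K-1)$.

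## 4 Optimality of collapse onto a line

The density $p_*$ has mean zero and variance one. Let $Q$ be its quantile function, and define $z\in\mathbb R^K$ by $z_k=K^{-1/2}Q\big((k-\frac12)/K\big)$. Put $c_0=\int p_*^2=\frac3{5\sqrt5}$. The loss enters only through a scalar $\beta$ and unit vectors $t_k$:

| Loss | $\beta$ | $t_k$ |
|---|---|---|
| MSE | $\sqrt6$ | $(e_{k-1}-2e_k+e_{k+1})/\sqrt6$ |
| CE | $2\log(1/\mathcal L)$ | $-e_k$ |

**Theorem 3 (parabolic law).** *Take any sequence of problems (1) with $K\to\infty$ and $L\ge(\log K)^2$, and any fitting global minimizers. After relabeling the classes, the following hold.*

1. *The norm product is $P=(1+o(1))\,c_0\,\beta\,K^{5/2}$.*
2. *In every layer up to the last ReLU, the class means approach a line and follow $p_*$:*
$$\max_{1\le l\le L}\ \min_{\|u\|=1}\Big\|\frac{\bar H_l^\circ}{\|\bar H_l^\circ\|_F}-uz^T\Big\|_F\to0 .$$
3. *The hidden weights jointly approach rank one: $\prod_{l=1}^{L-1}\|W_l\|_{\rm op}/\|W_l\|_F\to1$.*
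4. *Apart from columns carrying an $o(1)$ fraction of $\|W_L\|_F^2$, each column of $W_L$ makes an angle $o(1)$ with one of the vectors $t_k$.*

For comparison, the interpolating simplex solution has $P=(K-1)^{(L+1)/2}$. The next theorem involves no limit.

**Theorem 4 (exact collapse).** *Problem (1) has global minimizers, and each of them exhibits DNC1 in every layer. Moreover, there is a number $D(K)$, polynomial in $K$ and independent of all other parameters, with the following property. For each fitting global minimizer there are unit vectors $u_l$ and a vector $x\in\mathbb R^K$ with distinct entries such that*
$$\bar H_l^\circ\propto u_lx^T,\qquad W_l\propto u_{l+1}u_l^T\qquad\text{for all } l\le L-D(K).$$
*In these layers, the ReLU acts as the identity on every neuron with non-zero incoming weights.*

Our proof gives $D(K)=O(K^{63})$, and we have not optimized the exponent. Some growth of the depth with $K$ is needed in both theorems.

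**Proposition 5.** *Let all widths be at least $4$, let $L\le\frac14\log_2K$, and let $K$ be large. Then every fitting global minimizer has $P=O(\beta K^{29/12})$, and none of its layers $l\le L$ is collapsed onto a line.*

### 4.1 Proof sketch for Theorems 3 and 4

The argument has four steps. We state the lemmas here and give all proofs in Appendix A.

**Step 1: reduction and optimality conditions.**

**Lemma 6.** *Global minimizers of (1) exist. Each has $H_1\mathbf 1=0$ and exhibits DNC1 in every layer. Keeping one sample per class gives a minimizer of $\mathcal L+\Lambda P^{2/(L+1)}$ over all networks with $n=1$.*

From now on $n=1$, and we fix a fitting minimizer. No network with loss at most $\mathcal L$ has a smaller norm product. All our claims are invariant under rescaling of the layers, so we normalize
$$\|H_1\|_F=\|W_1\|_F=\dots=\|W_{L-1}\|_F=1,\qquad\|W_L\|_F=P. \tag{2}$$
Write $X_1=H_1$ and $X_l=\sigma(H_l)$ for $l\ge2$. Let $h_{l,i}$ and $f_i$ be the columns of $H_l$ and $F$. Any matrix with columns $m_1,\dots,m_K$ satisfies
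$$\|M^\circ\|_F^2=\frac1K\sum_{i<j}\|m_i-m_j\|^2. \tag{3}$$
By (2), all pairwise distances are non-increasing along $X_1,H_2,X_2,\dots,H_L,X_L$. Hence so are the centered norms.

Our competitors are built from *chains*. A chain has one neuron per layer, with unit weight and a bias large enough to keep it active. Any $H_m$ with $H_m^\circ=ux^T$ and $\|u\|=1$ can be produced from a chain, with $\|H_1\|_F\prod_{l<m}\|W_l\|_F=\|x\|$. A chain followed by $K-1$ neurons with incoming weights $\|v_k\|^{1/2}$ produces the outputs
$$f_i=b+\sum_{k=1}^{K-1}v_k\,\sigma(x_i-x_k)\qquad\text{with norm product at most }\ \|x^\circ\|\sum_k\|v_k\|. \tag{4}$$
Take $x_k=k$ and interpolate the labels. Then $\|x^\circ\|\le K^{3/2}/\sqrt{12}$ and $\|v_k\|\le\sqrt6$, so
$$F=\alpha I_K\ \text{ is attained with norm product at most }\ \alpha K^{5/2}. \tag{5}$$

Put $B=6K^3$. The next lemma says that small errors in the last features are cheap to repair.

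**Lemma 7.** *(a) Any two columns of $X_L$ are at distance at least $1/B$.*

*(b) Suppose other features and hidden layers produce last-layer features $X_L'$ with $\|X_L'-X_L\|_F\le\delta$. Then $\|H_1'\|_F\prod_{l<L}\|W_l'\|_F\ge1-B\delta$.*

**Lemma 8.** *There are matrices $D_l\in[0,1]^{d_l\times K}$ for $2\le l\le L$, equal to $1$ where $H_l>0$ and to $0$ where $H_l<0$, and a matrix $G_L$ with $\|G_L\|_F\le B$, with the following property. Define $\Delta_l=D_l\odot G_l$ (entrywise product) and $G_{l-1}=W_{l-1}^T\Delta_l$. Then*
$$G_1=H_1,\qquad W_l=\Delta_{l+1}X_l^T,\qquad\Delta_{l+1}\mathbf 1=0\qquad(1\le l\le L-1). \tag{6}$$

Let $u_l$ be a top left singular vector of $W_{l-1}$, and let $\Pi_l=I-u_lu_l^T$.

**Lemma 9.** *Let $2\le l\le L-1$, and let $D$ be diagonal with entries in $[0,1]$. If $\|W_lDW_{l-1}\|_{\rm op}^2\ge1-\theta^2$, then $\|(I-D)u_l\|\le C\theta$, and $\|W_l\mp u_{l+1}u_l^T\|_F\le C\theta$ for one choice of sign.*

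**Step 2: the classes lie on a polygon that barely turns.** Take nodes $x_1<\dots<x_{K'}$ with gaps $g_k=x_{k+1}-x_k$. For values $y_1,\dots,y_{K'}$, define the *slopes* and *kinks*
$$(\partial y)_k=\frac{y_{k+1}-y_k}{g_k},\qquad(\partial^2y)_k=(\partial y)_k-(\partial y)_{k-1},$$
with $(\partial y)_0=(\partial y)_{K'}=0$. On matrices, these operators act row by row on the first $K'$ columns.

For a real sequence $s_1,\dots,s_{K'-1}$, padded with a zero at each end, let $V(s)=\sum_k|s_k-s_{k-1}|$. For a sequence of vectors, let $V(s)$ be the Euclidean norm of the vector of coordinatewise values of $V$. The triangle and Cauchy–Schwarz inequalities give
$$V(As)\le\|A\|_F\,V(s),\qquad\max_k\|s_k\|\le V(s)/2. \tag{7}$$

**Lemma 10.** *For real values $y_k$, we have $(\partial^2\sigma(y))_k=1_{\{y_k>0\}}(\partial^2y)_k+c_k$, where the new kinks $c_k$ satisfy*
$$0\le c_k\le|(\partial y)_k|+|(\partial^2y)_k|,\qquad\sum_kc_k\le V(\partial y)/2 .$$
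*Moreover, $V(\partial\sigma(y))\le V(\partial y)$.*

Thus no hidden layer increases $V$. A straight line at unit speed has $V=2$. The key lemma shows that a deep minimizer attains this bound asymptotically, although its input features are arbitrary.

**Lemma 11.** *In the setting of Theorem 3, there are a layer $m\le L-1$, a number $K'=(1-o(1))K$ and a labeling of the classes such that $x=(H_m^\circ)^Tu_m$ satisfies*
$$x_1<\dots<x_{K'},\qquad\|x\|\le1,\qquad V(\partial X_{L-1})\le2+o(1). \tag{8}$$

The backward signal of a class can shrink only by a polynomial factor over the whole network. Hence, in some long block of layers, it hardly shrinks for most classes. In such a block, all directions transverse to $u_l$ contract faster than any power of $K$.

**Step 3: the cost of decoding a polygon.** For a neuron $a$ in layer $L$, let $w_a$ be its row of $W_{L-1}$, let $v_a$ be its column of $W_L$, and let $c_{a,k}$ be its new kinks. Under (8), Lemma 10 and (7) give, uniformly in $a$,
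$$\sum_kc_{a,k}\le(1+o(1))\|w_a\|. \tag{9}$$

**Lemma 12.** *Assume (8) with $K'=(1-o(1))K$, and let $J\subseteq\{2,\dots,K'-1\}$ be an interval. There are sets $E\subseteq T\subseteq J$ with $|J\setminus E|=o(K)$ such that $\|(\partial^2X_{L-1})_k\|\le K^{-1/10}$ for $k\in T$, and*
$$(1-o(1))\,\beta\sum_{k\in E}\frac1{g_k}\le\sum_a\langle v_a,\psi_a\rangle+o(P),\qquad\text{where }\ \psi_a=\sum_{k\in T}c_{a,k}t_k. \tag{10}$$

By (9), the right side of (10) is at most $(1+o(1))P$. It remains to minimize the sum of reciprocal gaps at fixed variance. This is a discrete form of the problem solved in [6].

**Lemma 13.** *Let $\|x\|\le1$. Let $p$ be the density that spreads mass $1/|E|$ uniformly over each interval $[\sqrt{|E|}\,x_k,\sqrt{|E|}\,x_{k+1}]$ with $k\in E$. Then*
$$\sum_{k\in E}\frac1{g_k}\ge|E|^{5/2}\big(c_0+\|p-p_*\|_{L^2}^2\big).$$

A spline of the form (4) matches the resulting lower bound on $P$. All the inequalities above are therefore asymptotically tight, which yields Theorem 3.

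**Step 4: exactness.** Among the last $D(K)$ layers, one is very close to rank one. Comparison with a chain then shows that the earlier layers lose almost no variance in total. The bias equations in (6) prevent any neuron in these layers from clipping a class. Finally, (6) gives the inequality $\operatorname{rank}H_1\le\|\Delta_2\|_F^2$, whose right side is below $2$.

## 5 Conclusion

In deep multi-class networks with unpenalized biases, variability collapse survives in every layer, but the simplex does not. The optimal class means lie on a line and follow a parabolic law. The loss affects the decoder and the optimal norm, but not the limiting positions.

Three questions remain open. First, we locate the transition in depth only between orders $\log K$ and $(\log K)^2$, and our bound for exact collapse is much larger. Second, the proofs use free biases, so they do not cover the multi-class model with absent or penalized biases. Third, the results concern global minimizers and do not say when gradient descent finds them.

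## Appendix A: Proofs

### A.1 Reduction and optimality conditions

**Proof of Lemma 6.** On a sublevel set of (1), the features and weights are bounded. Go through the hidden layers in order. If a neuron is positive on all samples, or negative on all samples, move its bias until one pre-activation reaches zero, and absorb any change in the next bias. This makes the hidden biases bounded without changing $F$. The loss then bounds $b_L$ (for CE, after subtracting its mean). So a minimizer exists.

Translating all columns of $H_1$ by a common vector can be compensated in $b_1$. Hence every minimizer has $H_1\mathbf 1=0$.

We now use the column exchange of [16]. For fixed weights and biases, the objective separates over the samples, and the columns of one class minimize the same function. Overwriting a column by another from its class therefore gives a second global minimizer. Both have column sum zero, so the two columns are equal. This proves DNC1 in all layers.

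The problem thus reduces to $n=1$, with $n\lambda_{H_1}$ in place of $\lambda_{H_1}$. By the AM–GM inequality, the penalty is at least $\Lambda P^{2/(L+1)}$. Equality can be reached without changing $F$, by rescaling the layers or, if $P=0$, by setting the features and weights to zero. ∎

**Proof of Lemma 7.** We may assume $B\delta<1$. For (b), it suffices to attach to $X_L'$ a last layer of norm at most $P/(1-B\delta)$ with loss at most $\mathcal L$.

*MSE.* By (5), $P\le K^{5/2}$, so $2P\le B$. The fitting condition gives $\|F-I\|_F\le\frac12$. Hence
$$\|W_LX_Ly\|=\|Fy\|\ge\tfrac12\|y\|\qquad\text{for all }y\perp\mathbf 1. \tag{11}$$
Taking $y=e_i-e_j$ gives (a).

For $y\perp\mathbf 1$, we also get $\|W_LX_L'y\|\ge(1-2P\delta)\|Fy\|$. So there is a matrix $M$ with $MW_L(X_L')^\circ=F^\circ$ and $\|M\|_{\rm op}\le1/(1-B\delta)$. With a suitable bias, the layer $MW_L$ reproduces $F$.

*CE.* Each sample has loss at most $K\mathcal L\le\frac18$. Hence every margin $F_{ii}-F_{ji}$ with $j\ne i$ is at least $\mu:=\log\frac1{2K\mathcal L}>1$. The output $\alpha I$ has loss at most $\mathcal L$ for
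$$\alpha=\log(K/\mathcal L)=\mu+\log(2K^2)\le3\sqrt K\mu .$$
So (5) gives $2P/\mu\le B$. Since $\langle e_i-e_j,f_i-f_j\rangle\ge2\mu$, part (a) follows.

Replacing $X_L$ by $X_L'$ changes each margin by at most $2P\delta\le B\delta\mu$. Multiplying $W_L$ and $b_L$ by $1/(1-B\delta)$ makes all margins at least as large as before. ∎

**Proof of Lemma 8.** Consider $\mathcal L+\Lambda P^{2/(L+1)}$ on a small closed ball around our minimizer, on which $P>0$. Replace $\sigma$ by $\sigma_\tau(s)=\tau\log(1+e^{s/\tau})$, and add the squared distance to the center of the ball.

As $\tau\to0$, the minimizers of these smooth functions converge to the center, so they are eventually stationary points. Along a subsequence, the derivatives $\sigma_\tau'$ at their pre-activations converge to matrices $D_l$ of the stated form.

The gradient of the penalty with respect to a factor $A\in\{H_1,W_1,\dots,W_L\}$ is $\nu A/\|A\|_F^2$, with the same $\nu>0$ for all factors. Put $R=-\nabla\mathcal L(F)/\nu$ and $G_L=W_L^TR$. The limiting stationarity equations are (6), together with
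$$RX_L^T=W_L/P^2,\qquad R\mathbf 1=0 .$$

It remains to bound $G_L$. For MSE, (11) applied to the rows of $R$ gives $\|R\|_F\le2P\|RX_L^T\|_F=2$. For CE, column $i$ of $R$ equals $\sum_{j\ne i}r_{ji}(e_i-e_j)$ with $r_{ji}\ge0$. Then $1=\langle R,F\rangle\ge\mu\sum r_{ji}$, so $\|R\|_F\le2/\mu$. In both cases $\|G_L\|_F\le B$. ∎

**Proof of Lemma 9.** We may assume $\theta\le\frac1{10}$. Choose a unit vector $y$ attaining the operator norm, and put $\xi=W_{l-1}y$. Then $1-\theta^2\le\|D\xi\|^2\le\|\xi\|^2\le1$, and
$$\|\Pi_l\xi\|^2\le1-\|W_{l-1}\|_{\rm op}^2\le\theta^2,\qquad\|(I-D)\xi\|^2\le\|\xi\|^2-\|D\xi\|^2\le\theta^2 .$$
So $\xi=\pm u_l+O(\theta)$, which proves the first claim.

The unit vector $e=D\xi/\|D\xi\|$ also equals $\pm u_l+O(\theta)$, and $\|W_le\|^2\ge1-\theta^2$. Hence $\|W_l-W_lee^T\|_F\le\theta$. The argument used for $\xi$ shows that $W_le=\pm u_{l+1}+O(\theta)$. ∎

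### A.2 The polygon

**Proof of Lemma 10.** We have $(\partial^2y)_k=\sum_j(y_j-y_k)/|x_j-x_k|$, where $j$ runs over the neighbors of $k$. By convexity, $\sigma(y_j)-\sigma(y_k)\ge1_{\{y_k>0\}}(y_j-y_k)$. Hence $c_k\ge0$.

The kinks of any sequence sum to zero, so their negative parts sum to half of $V$. Since $c_k\ge0$, the ReLU increases none of these negative parts. This gives $V(\partial\sigma(y))\le V(\partial y)$. Summing the decomposition over $k$ gives
$$\sum_kc_k=-\sum_{k:\,y_k>0}(\partial^2y)_k\le V(\partial y)/2 .$$

Finally, write $(\partial\sigma(y))_k=q_k(\partial y)_k$ with $q_k\in[0,1]$. Then
$$c_k=(q_k-q_{k-1})(\partial y)_k+(q_{k-1}-1_{\{y_k>0\}})(\partial^2y)_k ,$$
which gives the upper bound on $c_k$. ∎

**Proof of Lemma 11.**

*Choice of a block.* By Lemma 7(a), all classes but at most one satisfy $\|h_{1,i}\|\ge1/(2B)$. We discard the exception. By Lemma 8, the norms $\|G_le_i\|$ are non-decreasing in $l$ and lie in $[1/(2B),B]$. For $2\le l\le L-1$, put
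$$\theta_{l,i}^2=1-\frac{\|G_{l-1}e_i\|^2}{\|G_{l+1}e_i\|^2}.$$
Using $1-s\le-\log s$ and telescoping, we get $\sum_l\theta_{l,i}^2\le4\log(2B^2)$. Let $D_{l,i}$ be the diagonal matrix formed from column $i$ of $D_l$. The backward recursion gives $\|W_lD_{l,i}W_{l-1}\|_{\rm op}^2\ge1-\theta_{l,i}^2$.

Let $r=\lceil\log K/\sqrt{\log\log K}\,\rceil$, so that $r\log K/L\to0$. Average over disjoint blocks of $2r$ layers, and then apply Markov's inequality to the classes. This gives a block $I=\{m-2r,\dots,m-1\}\subseteq\{2,\dots,L-2\}$ and a set $S$ of $K'=(1-o(1))K$ classes such that
$$\sum_{l\in I}\theta_{l,i}^2=o(1)\qquad\text{uniformly in }i\in S.$$

Choose the signs of the vectors $u_{l+1}$ successively so as to minimize $\rho_l=\|W_l-u_{l+1}u_l^T\|_F$. By Lemma 9, $\sum_{l\in I}\rho_l^2=o(1)$, and $\|(I-D_{l,i})u_l\|=o(1)$ uniformly in $l\in I$ and $i\in S$. For large $K$, the AM–GM inequality gives, on either half of the block,
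$$\prod_l(8\rho_l)\le r^{-r/2}. \tag{12}$$
The right side tends to zero faster than any power of $1/K$.

*First half: the classes become ordered.* Fix $i\ne j$ in $S$, and let $\xi_l=h_{l,i}-h_{l,j}$. Then $\xi_{l+1}=W_lD\xi_l$ for a diagonal matrix $D$ with entries in $[0,1]$. We can take its entries to be $1$ wherever both pre-activations are non-negative. At every other neuron, $D_{l,i}$ or $D_{l,j}$ vanishes. Hence $\|(I-D)u_l\|=o(1)$, and uniformly in $i,j$ and $l\in I$,
$$\langle u_{l+1},\xi_{l+1}\rangle=\langle u_l,\xi_l\rangle+o(\|\xi_l\|),\qquad\|\Pi_{l+1}\xi_{l+1}\|\le\rho_l\|\xi_l\|. \tag{13}$$

Call $\xi_l$ *aligned* if $\|\Pi_l\xi_l\|\le|\langle u_l,\xi_l\rangle|$. By (13), an aligned vector stays aligned, and each layer multiplies its coordinate $\langle u_l,\xi_l\rangle$ by $1+o(1)$. If $\xi_{l+1}$ is not aligned, then $\|\xi_{l+1}\|\le\sqrt2\rho_l\|\xi_l\|$.

Suppose $\xi_{m-r}$ were not aligned. Then none of its predecessors in the block would be aligned, and (12) would give $\|\xi_{m-r}\|\le2r^{-r/2}<1/B$. This contradicts Lemma 7(a). So all these differences are aligned for $m-r\le l\le m$. We can therefore label $S$ as $\{1,\dots,K'\}$ so that $\langle u_l,h_{l,k}\rangle$ is strictly increasing in $k$ for each such $l$.

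*Second half: the polygon straightens.* In layer $l$, use the nodes $\langle u_l,h_{l,k}\rangle$. The slopes of $H_l$ are then $u_l+y_{l,k}$, where $y_{l,k}\perp u_l$ and $\|y_{l,k}\|\le1$. In particular, $V(y_{m-r})\le2K$.

Let $s_k$ be the slopes of $X_l$ for the same nodes. Then $\|s_k\|\le\sqrt2$, and Lemma 10 gives $V(s)\le2+V(y_l)$. The ratio of the $k$-th gap in layer $l+1$ to that in layer $l$ is $q_k=\langle u_{l+1},W_ls_k\rangle\ge\frac12$. Thus
$$y_{l+1,k}=\Pi_{l+1}W_ls_k/q_k .$$
For a row $w$ of $\Pi_{l+1}W_l$, the product rule for differences and (7) give
$$V\big(\langle w,s\rangle/q\big)\le2V(\langle w,s\rangle)+4\max_k|\langle w,s_k\rangle|\sum_k|q_{k+1}-q_k|\le8\|w\|\,V(s).$$
Since $\|\Pi_{l+1}W_l\|_F\le\rho_l$, we obtain
$$V(y_{l+1})\le8\rho_l\,\big(2+V(y_l)\big).$$
Iterating and using (12) gives $V(y_m)\le2Kr^{-r/2}+O(\max_{l\in I}\rho_l)=o(1)$.

So $V(\partial H_m)\le2+o(1)$ for the nodes $x=(H_m^\circ)^Tu_m$, and $\|x\|\le\|H_m^\circ\|_F\le1$. With these nodes fixed, (7) and Lemma 10 carry the bound to $X_{L-1}$. ∎

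### A.3 The cost of decoding

**Proof of Lemma 12.**

*The sets.* By (8), $\sum_k\|(\partial^2X_{L-1})_k\|^2\le V(\partial X_{L-1})^2\le5$. Delete from $J$ the at most $5K^{1/5}$ indices at which this kink has norm above $K^{-1/10}$. What remains is a union of $O(K^{1/5})$ intervals.

Shorten each interval until it is empty, or until the rows of $W_L$ indexed by its ends have norm at most $PK^{-1/4}$. This removes at most $\sqrt K$ indices in total. Call the resulting set $T$.

Call a class $k$ *well fitted* if $\|f_k-e_k\|\le K^{-1/4}$ (MSE), or if its loss is at most $\beta\mathcal L$ (CE). For CE we have $\beta\ge2\log(8K)$, so in both cases Markov's inequality shows that all but $o(K)$ classes are well fitted. Let $E$ consist of those $k$ for which $k$ and $k+1$ are both in $T$ and well fitted. We bound
$$A=\sum_{k\in T}\langle t_k,(\partial^2F)_k\rangle=\sum_{k\in T}\Big(\frac{\langle t_k,f_{k+1}-f_k\rangle}{g_k}+\frac{\langle t_k,f_{k-1}-f_k\rangle}{g_{k-1}}\Big)$$
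from both sides.

*Lower bound for MSE.* Since $\|F-I\|_F\le\frac12$, every numerator is at least $3/\sqrt6-1/\sqrt2>0$. A gap with index in $E$ appears twice, each time with numerator $3/\sqrt6+o(1)$.

*Lower bound for CE.* A gap with both ends in $T$ contributes
$$\frac{(F_{kk}-F_{k+1,k})+(F_{k+1,k+1}-F_{k,k+1})}{g_k}.$$
The numerator is a sum of two margins, so it is positive. For $k\in E$, each margin is at least $-\log(e^{\beta\mathcal L}-1)=(1-o(1))\beta/2$.

The slopes of $X_L$ have norm at most $2$. So a gap with exactly one end in $T$ contributes at most $2PK^{-1/4}$ in absolute value. There are $O(K^{1/5})$ such gaps, and together they contribute $o(P)$.

For both losses, therefore, $A\ge(1-o(1))\beta\sum_{k\in E}1/g_k-o(P)$.

*Upper bound.* Let $\kappa_{a,k}=1_{\{(H_L)_{ak}>0\}}\langle w_a,(\partial^2X_{L-1})_k\rangle$. By Lemma 10,
$$A=\sum_a\langle v_a,\psi_a\rangle+\sum_a\Big\langle v_a,\sum_{k\in T}\kappa_{a,k}t_k\Big\rangle .$$
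On $T$ we have $|\kappa_{a,k}|\le K^{-1/10}\|w_a\|$, and (7) gives $\sum_k|\kappa_{a,k}|\le3\|w_a\|$. Hence
$$\Big\|\sum_{k\in T}\kappa_{a,k}t_k\Big\|^2\le4\sum_{k\in T}\kappa_{a,k}^2\le12K^{-1/10}\|w_a\|^2 .$$
Since $\sum_a\|v_a\|\|w_a\|\le P$, the second sum in $A$ is $o(P)$. ∎

**Proof of Lemma 13.** We have $\int p^2=|E|^{-5/2}\sum_{k\in E}1/g_k$. The second moment of $p$ is at most $\sum_{k\in E}(x_k^2+x_{k+1}^2)/2\le1$. Therefore
$$\int p\,p_*\ge\frac3{4\sqrt5}\int p(s)\Big(1-\frac{s^2}5\Big)ds\ge c_0 .$$
It follows that $\|p-p_*\|_{L^2}^2\le\int p^2-c_0$. ∎

### A.4 Proof of Theorem 3

*Part 1.* We first construct a competitor. Fix $\tau\in(0,\frac12)$, and take the nodes $x_k=Q(\tau+(1-2\tau)k/K)$ for $k\le K$. Uniformly in $k$,
$$g_k=(1+o(1))\frac{1-2\tau}{K\,p_*(x_k)},$$
and all gaps are comparable up to a factor depending on $\tau$. Letting $K\to\infty$ and then $\tau\to0$, we get
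$$\frac{\|x\|^2}K\to1,\qquad\frac1{K^2}\sum_k\frac1{g_k}\to\int_0^1p_*(Q(s))\,ds=c_0 .$$

For MSE, interpolate the labels by (4). Then $\|v_1\|=O_\tau(K)$, and $\|v_k\|=(\sqrt6+o(1))/g_k$ for $k\ge2$.

For CE, let $\hat g_j$ be the smallest gap adjacent to $x_j$. Let logit $j$ be the function $s\mapsto-\alpha|s-x_j|/\hat g_j$, with $\alpha\ge1$. The margin of class $i$ over class $j$ is at least $\alpha\max(1,c_\tau|i-j|)$ for some $c_\tau>0$. So the loss is at most $C_\tau e^{-\alpha}$, which is at most $\mathcal L$ for some $\alpha=(1+o(1))\beta/2$. In (4), $\|v_1\|=O_\tau(\alpha K^{3/2})$, and $\|v_k\|=2\alpha/\hat g_k$ for $k\ge2$.

In both cases, optimality gives $P\le(1+o(1))c_0\beta K^{5/2}$.

From now on, $x$ is the vector from Lemma 11. Apply Lemma 12 with $J=\{2,\dots,K'-1\}$. Together with (9) and Lemma 13, it gives
$$(1+o(1))P\ge\beta K^{5/2}\big(c_0+\|p-p_*\|_{L^2}^2\big).$$
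This proves part 1. It also shows that
$$\|p-p_*\|_{L^2}\to0,\qquad\sum_a\langle v_a,\psi_a\rangle=(1-o(1))P. \tag{14}$$

*The positions.* Both $p$ and $p_*$ are probability densities, and $p_*$ has compact support. So (14) gives $p\to p_*$ in $L^1$. The distribution function of $p$ at $\sqrt{|E|}\,x_k$ equals $k/K+o(1)$, uniformly in $k\le K'$. Hence
$$\sqrt K\,x_{\lceil sK\rceil}\to Q(s)\qquad\text{for each }s\in(0,1).$$
These step functions have $L^2$ norm $\|x\|\le1=\|Q\|_{L^2}$, so they also converge in $L^2$. Thus
$$\|x-z\|\to0. \tag{15}$$

*Part 4.* We have $\sum_a\|v_a/P\|^2=\sum_a\|w_a\|^2=1$ and $\|\psi_a\|\le(1+o(1))\|w_a\|$. So (14) forces $\sum_a\|v_a/P-\psi_a\|^2=o(1)$ and $\sum_a\|\psi_a\|^2\to1$.

Give neuron $a$ the weight $\|w_a\|^2$. By Markov's inequality, there is a set of *typical* neurons, of total weight $1-o(1)$, on which $w_a\ne0$ and, uniformly,
$$\|\psi_a\|=(1+o(1))\|w_a\|,\qquad\|v_a/P-\psi_a\|=o(\|w_a\|).$$

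Let $k(a)\in T$ maximize $c_{a,k}$, and put $\Sigma_a=\sum_kc_{a,k}$. Since $\langle t_j,t_k\rangle\le\frac16$ for $j\ne k$,
$$\|\psi_a\|^2\le\tfrac16\Sigma_a^2+\tfrac56\Sigma_a\,c_{a,k(a)} .$$
By (9), every typical neuron therefore satisfies
$$c_{a,k(a)}=(1+o(1))\|w_a\|,\qquad\sum_{k\ne k(a)}c_{a,k}=o(\|w_a\|). \tag{16}$$
Hence $v_a=P\|w_a\|(t_{k(a)}+o(1))$, which proves part 4.

*Part 3.* Let $k_-$ and $k_+$ be the smallest and largest values of $k(a)$ over typical neurons. We claim that $k_+-k_-=(1-o(1))K$. Otherwise, along a subsequence, some interval $J$ of length proportional to $K$ avoids $[k_-,k_+]$. For this $J$, the right side of (10) is $o(P)$, by (9) and (16). The left side is at least a constant times $P$, by Lemma 13 and part 1. This contradiction proves the claim.

Let $s_k=(\partial X_{L-1})_k$. Combine (16), the upper bound on $c_k$ in Lemma 10, and the bound on the kinks in $T$. For typical $a$, this gives
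$$|\langle w_a,s_{k(a)}\rangle|\ge(1-o(1))\|w_a\|. \tag{17}$$
In particular, $\|s_{k_\pm}\|\ge1-o(1)$.

Let $\mathbf V$ be the vector of coordinatewise values of $V$ for $s$, so that $\|\mathbf V\|\le2+o(1)$. For $k_-\le k\le k_+$, we have coordinatewise
$$|s_{k_\pm}|\le\mathbf V/2,\qquad|s_k-s_{k_-}|\le\mathbf V-|s_{k_-}|-|s_{k_+}| .$$
The first inequality gives $\big\|\mathbf V/2-|s_{k_\pm}|\big\|^2\le\|\mathbf V/2\|^2-\|s_{k_\pm}\|^2=o(1)$. The second then gives $s_k=s_{k_-}+o(1)$, uniformly on $[k_-,k_+]$.

By (17), $\|W_{L-1}s_{k_-}\|=1-o(1)$. Summing slopes, we get
$$\|h_{L,k}-h_{L,j}\|\ge(1-o(1))|x_k-x_j|\qquad\text{for }j,k\in[k_-,k_+].$$
Now (3) and (15) give $\|H_L^\circ\|_F\to1$. Since $\|H_L^\circ\|_F\le\prod_{l<L}\|W_l\|_{\rm op}\le1$, part 3 follows.

*Part 2.* For $y\perp\mathbf 1$, we have $\|My\|^2=-\sum_{i<j}y_iy_j\|m_i-m_j\|^2$. Suppose the column distances of $M$ are at most those of $H_1$. Then (3) gives
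$$\big|\,\|H_1y\|^2-\|My\|^2\,\big|\le K\|y\|_\infty^2\big(1-\|M^\circ\|_F^2\big). \tag{18}$$
Take $y=z$, which satisfies $z\perp\mathbf 1$, $\|z\|\to1$ and $K\|z\|_\infty^2\le5$. With $M=x^T$, (15) and (18) give $\|H_1z\|\to1$.

With $M=H_l$, we then get $\|H_lz\|\to1$ uniformly in $l\le L$, because $\|H_l^\circ\|_F\ge\|H_L^\circ\|_F\to1$. For $u=H_lz/\|H_lz\|$,
$$\|H_l^\circ-uz^T\|_F^2\le1+\|z\|^2-2\|H_lz\|\to0 .$$
This proves part 2. ∎

### A.5 Proof of Theorem 4

Existence and DNC1 are in Lemma 6. Let $\varepsilon^2=cB^{-9}$, where $c$ is a small absolute constant. Put $D'=\lceil4B^3\varepsilon^{-4}\rceil$ and $D(K)=D'+2$. We may assume $L\ge D'+3$.

*Almost no variance is lost.* Let $\omega_l^2=1-\|W_l\|_{\rm op}^2$. By Lemma 7(a),
$$\prod_{l<L}(1-\omega_l^2)\ge\|X_L^\circ\|_F^2\ge\frac1{2B^2},$$
so $\sum_{l<L}\omega_l^2\le\log(2B^2)\le B$. Hence some $m$ with $L-D'<m\le L$ has $\omega_{m-1}^2\le B/D'$. Note that $m\ge4$.

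Replace $H_m^\circ$ by $u_mu_m^TH_m^\circ$, keeping the mean column. This moves $H_m$, and therefore $X_L$, by at most $\omega_{m-1}$. The new $H_m$ can be produced from a chain with norm product at most $\|H_m^\circ\|_F$. Lemma 7(b) gives
$$\|H_m^\circ\|_F^2\ge1-2B\omega_{m-1}\ge1-\varepsilon^2. \tag{19}$$

Let $x$ be a top right singular vector of $H_1$. Then $x\perp\mathbf 1$ and $\|H_1x\|^2\ge\|H_2^\circ\|_F^2\ge1-\varepsilon^2$. By (18), every $M\in\{X_1,H_2,X_2,\dots,H_m\}$ has $\|Mx\|^2\ge1-(K+1)\varepsilon^2$. So, for some unit vector $u$ depending on $M$,
$$\|M^\circ-ux^T\|_F\le\sqrt B\,\varepsilon. \tag{20}$$
By Lemma 7(a), the entries of $x$ are at least $1/(2B)$ apart. They sum to zero, so the largest and the smallest both have absolute value at least $1/(2BK)\ge B^{-2}$.

*Single neurons.* We use the following fact twice. Let $\|M-ux^T\|_F\le\eta$ with $\|u\|=1$. Let $w=My$ with $\|y\|\le b\|w\|$, where $1\le b\le1/\eta$. Then
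$$M^Tw=\pm\|w\|(x+e)\qquad\text{with }\ \|e\|\le2b\eta. \tag{21}$$
Indeed, the component of $w$ orthogonal to $u$ has norm at most $b\eta\|w\|$, so $|\langle u,w\rangle|\ge(1-b\eta)\|w\|$.

Consider a neuron $a$ in a layer $l$ with $2\le l\le m-1$. Let $w_a$ be its row of $W_{l-1}$ and $v_a$ its column of $W_l$. Let $y_a$, $\gamma_a$ and $\delta_a$ be its rows of $H_l$, $G_l$ and $\Delta_l$. By (6),
$$w_a=X_{l-1}^\circ\delta_a,\qquad v_a=\Delta_{l+1}\sigma(y_a)^\circ,\qquad\gamma_a=\Delta_{l+1}^Tv_a,\qquad\gamma_a,\delta_a\perp\mathbf 1 .$$
It follows that
$$\|w_a\|^2=\langle\delta_a,y_a\rangle=\langle\gamma_a,\sigma(y_a)\rangle=\|v_a\|^2,\qquad\|\delta_a\|\le\|\gamma_a\|\le B\|w_a\| .$$
If $w_a=0$, then $y_a$ is constant and $\gamma_a=\delta_a=0$. We consider only the other neurons.

By (20) and (21) with $b=B$, the entries of $y_a$ are ordered like those of $\pm x$ and are at least $\|w_a\|/(4B)$ apart. Call $a$ *merging* if at least two of these entries are non-positive. By (3), a merging neuron satisfies
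$$\|y_a^\circ\|^2-\|\sigma(y_a)^\circ\|^2\ge\frac{\|w_a\|^2}{16B^2K}\ge B^{-3}\|w_a\|^2. \tag{22}$$
If $a$ is not merging, then $\gamma_a-\delta_a$ has at most one non-zero entry and sums to zero. Hence $\gamma_a=\delta_a$.

*The backward norm is almost constant.* For $2\le l\le m-1$, let
$$\theta_l^2=1-\frac{\|H_{l+1}^\circ\|_F^2}{\|X_{l-1}^\circ\|_F^2}.$$
By (19), $\sum_l\theta_l^2\le4\varepsilon^2$. By (22), the merging neurons of layer $l$ satisfy $\sum_a\|\gamma_a\|^2\le B^5\theta_l^2$. Therefore
$$\|G_l-\Delta_l\|_F^2\le B^5\theta_l^2,\qquad\|G_l\|_F^2-\|\Delta_l\|_F^2\le B^5\theta_l^2. \tag{23}$$

By (3), some pair of classes keeps at least a fraction $1-\theta_l^2$ of its squared distance from $X_{l-1}$ to $H_{l+1}$. So $\|W_{l-1}\|_{\rm op}^2\ge1-\theta_l^2$, and Lemma 9 gives $\|W_l\Pi_l\|_F\le C\theta_l$. With (23), this yields $\|\Pi_l\Delta_l\|_F^2\le CB^5\theta_l^2$. Consequently,
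$$\|G_{l-1}\|_F^2\ge(1-\theta_l^2)\|u_l^T\Delta_l\|^2\ge\|G_l\|_F^2-CB^5\theta_l^2 .$$
Sum over $l$ and use $\|G_1\|_F=1$. If $c$ is small enough, then with $\zeta=B^{-2}/8$,
$$\|\Delta_l\|_F^2\le\|G_l\|_F^2\le1+\zeta^2\qquad(2\le l\le m-1). \tag{24}$$

*No neuron clips a class.* Let $2\le l\le m-2$. By (24),
$$\|\sigma(y_a)^\circ\|^2\ge\frac{\|v_a\|^2}{1+\zeta^2}\ge(1-\zeta^2)\|w_a\|^2 .$$
Also $\|y_a^\circ\|\le\|w_a\|$. In view of (22), no neuron is merging.

Next, (6) gives $\langle\Delta_{l+1},H_{l+1}^\circ\rangle=\|W_l\|_F^2=1$. With (24), this gives $\|\Delta_{l+1}-H_{l+1}^\circ\|_F\le\zeta$. By (20), $\Delta_{l+1}$ is within $2\zeta$ of some $ux^T$. Applying (21) with $b=1$, we get
$$\gamma_a=\pm\|w_a\|(x+e)\qquad\text{with }\ \|e\|\le4\zeta<B^{-2}.$$
Let $i$ be the class at which $y_a$ is smallest. Then $x_i$ is an extreme entry of $x$, so $\delta_{a,i}=\gamma_{a,i}\ne0$. This forces $y_{a,i}\ge0$. Hence the ReLU acts as the identity on the neuron, and $X_l^\circ=H_l^\circ$.

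*Rank one.* By (6),
$$H_1=W_1^T\Delta_2=H_1\Delta_2^T\Delta_2 .$$
So $\Delta_2^T\Delta_2$ is the identity on the row space of $H_1$. By (24), $\operatorname{rank}H_1\le\|\Delta_2\|_F^2<2$. Thus $H_1=u_1x^T$ for a unit vector $u_1$.

Now suppose $X_l^\circ=u_lx^T$. Then (6) gives $W_l=(\Delta_{l+1}x)u_l^T$. Since $\|W_l\|_F=1$, this equals $u_{l+1}u_l^T$ for a suitable sign of $u_{l+1}$, and so $H_{l+1}^\circ=u_{l+1}x^T$. Induction proves the claim for all $l\le m-2$, and $m-2\ge L-D(K)$. ∎

## Appendix B: Logarithmic depth is necessary

**Proof of Proposition 5.** Choose distinct points $\xi_1,\dots,\xi_K$ of a grid in $[0,1]^3$ with spacing $\delta\asymp K^{-1/3}$. Build a network as follows.

- Use the non-negative features $(\xi_i,\|\xi_i\|^2)\in\mathbb R^4$, of total norm $O(\sqrt K)$.
- Pass them through $L-2$ identity layers, each of norm $2$.
- Let neuron $i$ of layer $L$ compute $\sigma(\delta^2-\|\xi-\xi_i\|^2)$. Its argument is affine in the features, so $\|W_{L-1}\|_F=O(\sqrt K)$. The resulting feature matrix is $\delta^2I_K$.
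- Take $W_L=\alpha\delta^{-2}I_K$, with $\alpha=1$ for MSE and $\alpha=\log(K/\mathcal L)\le\beta$ for CE.

This network has loss at most $\mathcal L$. By optimality,
$$P=O(\beta\,2^LK^{13/6})=O(\beta K^{29/12}).$$

Suppose that some $H_l^\circ$ with $l\le L$ has rank one. Replacing the preceding layers by a chain gives a minimizer with the same output and the same $P$, in which $H_1=ux^T$. The entries of $x$ are distinct by Lemma 7(a). With these entries as nodes, $V(\partial X_1)=2$. By (7) and Lemma 10, (8) holds with $K'=K$.

Lemmas 12 and 13, together with (9), then give $P\ge(1-o(1))c_0\beta K^{5/2}$. For large $K$, this contradicts the bound above. ∎
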